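# A SHORT PROOF FOR COMPRESSED LEARNING OF SPARSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schnass and Vybíral showed that a randomised thresholding algorithm finds the $k$ active variables of a smooth function on $[0,1]^d$ from $\mathcal O(k(L+\log k)(L+\log d))$ samples, with failure probability at most $6\exp(-L)$. This note gives a short, self-contained proof of their theorem. One elementary estimate for a sum of independent signs takes the place of three concentration estimates, and no result on random matrices is used. The failure probability improves to $3\exp(-L)$, and the restriction $L\le d$ disappears.

***Index Terms***— Active variables, randomised sampling, thresholding, sums of random signs

## 1. INTRODUCTION

Suppose that a function of many variables is expensive to evaluate, but that only a few of the variables influence its value. That is,

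$$f(x_1,\dots,x_d)=g(x_{i_1},\dots,x_{i_k}) \tag{1}$$

for an unknown set $I=\{i_1,\dots,i_k\}$ of $k$ active coordinates. Once $I$ is known, approximating $f$ is a problem in dimension $k$. The task is therefore to find $I$ from few samples.

We briefly review earlier work. Deterministic methods for the model (1) are given in [1], and linear, quadratic and monotone functions are treated in [2]. The methods of [3, 4] estimate gradients by $\ell_1$ techniques. Our subject is the theorem of Schnass and Vybíral [5], whose algorithm needs only a matrix product and a comparison of rows.

The only earlier proof of that theorem known to us is the original one. It applies Hoeffding's inequality twice and also imports [6, Lemma III.1], which says that Bernoulli matrices nearly preserve inner products. That lemma rests in turn on moment bounds for second-order chaos and on Bennett's inequality.

Three observations shorten the argument. First, the inner products in question always involve a coordinate vector, so the chaos is just a sum of independent signs. Second, an active partial derivative has to be large at only one sampling point, so its empirical mean need not concentrate. Third, the Taylor remainder can be bounded deterministically.

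The tools themselves are not new. The expansion (6) below is the one underlying Spall's simultaneous perturbation method [7]. The closest precedent for our use of it is due to Borkar, Dwaracherla and Sahasrabudhe [8, proof of Theorem 2.3]. They combine it with Hoeffding's inequality and a deterministic remainder bound to control the input to an $\ell_1$ reconstruction of a single gradient. The exponential moment calculation is the classical one [9], and (5) is the standard reverse Markov argument. Our contribution is to show that these steps alone prove the whole theorem of [5]. In Section 4 we also show that a small variation allows a step size of larger order in $k$ than that of [5].

## 2. ALGORITHM

We keep the setting and the algorithm of [5]. The function $f$ has the form (1) and is twice continuously differentiable on a neighbourhood of $[0,1]^d$. Fix $\bar\epsilon>0$ such that this neighbourhood contains $D=[-\bar\epsilon,1+\bar\epsilon]^d$, and put

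$$\alpha=\min_{i\in I}\int_{[0,1]^d}|\partial_i f|,\qquad C_1=\max_{i\in I}\max_{[0,1]^d}|\partial_i f|,\qquad C_2=\max_{r,s\in I}\max_{D}|\partial_r\partial_s f|.$$

Since the coordinates in $I$ are active, $\alpha>0$. We write $\kappa=C_1/\alpha\ge1$.

Draw points $x^1,\dots,x^{m_X}\in[0,1]^d$ and sign vectors $\sigma^1,\dots,\sigma^{m_\Phi}\in\{-1,1\}^d$, all uniformly and independently. For a step size $0<h\le\bar\epsilon$, form the $d\times m_X$ matrix

$$Z_{ij}=\frac1{m_\Phi}\sum_{\ell=1}^{m_\Phi}\sigma_i^\ell\,\frac{f(x^j+h\sigma^\ell)-f(x^j)}{h}. \tag{2}$$

The output consists of the $k$ indices $i$ for which $\max_j|Z_{ij}|$ is largest. This takes $m_X(m_\Phi+1)$ samples. In the notation of [5] we have $\varphi^\ell=\sigma^\ell/\sqrt{m_\Phi}$ and $\epsilon=h\sqrt{m_\Phi}$, and $Z$ is exactly the matrix $\Phi^TY$.

The algorithm succeeds whenever the following two events occur:

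* **(A)** for every $i\in I$ there is a $j$ with $|\partial_if(x^j)|>\alpha/2$;
* **(B)** $|Z_{ij}-\partial_if(x^j)|\le\alpha/4$ for all $i$ and $j$.

Indeed, every active row of $Z$ then has an entry of modulus greater than $\alpha/4$, and no inactive row has one.

**Theorem 1** *Let $f$ be as above and let $L\ge1$. Suppose that*

$$m_X\ge2\kappa(L+\log k),\qquad m_\Phi\ge128\,\kappa^2k\big(L+\log(dm_X)\big),\qquad 4k^2C_2h\le\alpha. \tag{3}$$

*Then the algorithm returns $I$ with probability at least $1-3\exp(-L)$. For the smallest admissible integers $m_X$ and $m_\Phi$, the number of samples is*

$$\mathcal O\big(k(L+\log k)(L+\log d)\big), \tag{4}$$

*with a constant depending only on $C_1/\alpha$.*

This contains [5, Theorem 1], because for $L<1$ the bound $1-6\exp(-L)$ stated there is negative.

## 3. PROOF

We begin with (A). Fix $i\in I$, and let $p$ be the probability that $|\partial_if(x)|>\alpha/2$ at a uniform point $x\in[0,1]^d$. Then

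$$\alpha\le\mathbb E|\partial_if(x)|\le\alpha/2+pC_1, \tag{5}$$

so $p\ge1/(2\kappa)$. All $m_X$ points miss this event with probability $(1-p)^{m_X}\le e^{-m_X/(2\kappa)}\le e^{-L}/k$. Hence (A) fails with probability at most $e^{-L}$.

For (B), fix $i\in\{1,\dots,d\}$ and $j$, condition on $x^j$, and write $v=\nabla f(x^j)$ and $m=m_\Phi$. By Taylor's theorem, the $\ell$-th difference quotient in (2) differs from $\sum_{r\in I}v_r\sigma_r^\ell$ by at most $k^2C_2h/2\le\alpha/8$. Since $(\sigma_i^\ell)^2=1$, and $v_i=0$ when $i\notin I$, we obtain

$$Z_{ij}=v_i+S+R,\qquad S=\frac1m\sum_{\ell=1}^m\sum_{r\in I\setminus\{i\}}v_r\,\sigma_i^\ell\sigma_r^\ell,\qquad |R|\le\frac\alpha8. \tag{6}$$

The products $\sigma_i^\ell\sigma_r^\ell$ in $S$ are independent uniform signs, because this is true for each fixed value of $(\sigma_i^1,\dots,\sigma_i^m)$. Comparing power series shows that $\cosh t\le e^{t^2/2}$, so for every real $\lambda$,

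$$\mathbb E e^{\lambda S}=\prod_{r\in I\setminus\{i\}}\cosh^m\Big(\frac{\lambda v_r}{m}\Big)\le\exp\Big(\frac{\lambda^2kC_1^2}{2m}\Big). \tag{7}$$

Markov's inequality with $\lambda=\pm m\alpha/(8kC_1^2)$ gives

$$\mathbb P\big(|S|>\alpha/8\big)\le2\exp\Big(-\frac{m}{128\kappa^2k}\Big)\le\frac{2e^{-L}}{dm_X}. \tag{8}$$

Summing over the $dm_X$ entries, we see that (B) fails with probability at most $2e^{-L}$. Thus (A) and (B) both hold with probability at least $1-3e^{-L}$.

It remains to count samples. The smallest admissible $m_X$ is at most $3\kappa(L+\log k)$, so $\log m_X\le\log(3\kappa)+L+\log d$. The smallest admissible $m_\Phi$ therefore gives

$$m_X(m_\Phi+1)=\mathcal O\big(\kappa^3k(L+\log k)(L+\log d+\log\kappa)\big)$$

with an absolute constant, which implies (4). ∎

## 4. CONCLUSION

The theorem of [5] thus follows from Taylor's formula, Markov's inequality and $\cosh t\le e^{t^2/2}$. The constants also improve: the factor $18\kappa^2$ in $m_X$ becomes $2\kappa$, and the factor $216$ in $m_\Phi$ becomes $128$.

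We close with two comments on the step size, neither of which is needed for Theorem 1. The theorem in [5] does not specify a step size, but the discussion there points out that numerical stability favours large steps, and proposes $h$ of order $k^{-3/2}$. Condition (3) asks for order $k^{-2}$. Expanding in one coordinate at a time, and using the martingale form of (7) as in [9, 10], gives order $k^{-1}$ with the same number of samples.

**Proposition 1** *Theorem 1 remains true if the last condition in (3) is replaced by $5kC_2h\le\alpha$.*

*Proof.* Only (B) involves $h$. Fix $i$ and $j$, and condition on $x^j$ and on $\sigma_i^1,\dots,\sigma_i^m$. Move from $x^j$ to $x^j+h\sigma^\ell$ by changing first coordinate $i$ and then the others in increasing order. Let $u^{\ell,r}\in D$ be the point reached just before coordinate $r$ is changed.

An inactive step leaves $f$ unchanged. An active step changes it by $h\sigma_r^\ell\,\partial_rf(u^{\ell,r})$, up to an error of at most $C_2h^2/2$. Since $u^{\ell,i}=x^j$, we get $Z_{ij}=v_i+S'+R'$ with

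$$S'=\frac1m\sum_{\ell=1}^m\sum_{r\in I\setminus\{i\}}\partial_rf(u^{\ell,r})\,\sigma_i^\ell\sigma_r^\ell,\qquad |R'|\le\frac{kC_2h}2\le\frac\alpha{10}.$$

Order the pairs $(\ell,r)$ lexicographically. The coefficient $\partial_rf(u^{\ell,r})\sigma_i^\ell$ of $\sigma_r^\ell$ depends only on earlier signs, and its modulus is at most $C_1+kC_2h\le6C_1/5$. Averaging over the signs from last to first yields

$$\mathbb Ee^{5\lambda S'/6}\le\cosh^{mk}(\lambda C_1/m)\le\exp\big(\lambda^2kC_1^2/(2m)\big).$$

So (8) holds with $5S'/6$ in place of $S$, that is, it bounds $\mathbb P(|S'|>3\alpha/20)$. As $3\alpha/20+\alpha/10=\alpha/4$, the estimate for (B) follows as before. ∎

Finally, some change to the particular step size used in the proof in [5] is unavoidable. Estimate (10) there treats the products of signs and Taylor remainders as centred, although the remainders depend on the signs. The resulting choice [5, (11)], which for $k=1$ reads $h=\min(\sqrt{12}\,C_1/C_2,\bar\epsilon)$, can fail. To see this, take an integer $N>1/(2\bar\epsilon)$ and

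$$g(t)=(1-a)\sin(2\pi Nt)+a\sin(4\pi Nt).$$

As $a$ runs from $0$ to $1$, the quantity $\sqrt{12}\,C_1/C_2$ moves continuously from $\sqrt{12}/(2\pi N)$ to $\sqrt{12}/(4\pi N)$. For some $a$ we therefore have $h=1/(2N)$, and then $g(t+h)=g(t-h)$ for all $t$. The difference quotients in (2) no longer depend on the signs, so the distribution of $Z$ is the same whichever coordinate is active. For some position of that coordinate, the success probability is thus at most $1/d$. This affects only that choice of parameter. With $h$ as in (3) or Proposition 1, the theorem of [5] holds as stated.
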